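\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\size}{size}

\title{A Polynomial-Time Approximation Scheme for Tight Path-Based Big-M Coefficients in Planar Transmission Networks with Many Islands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disjunctive formulations of transmission expansion planning need big-$M$ bounds on voltage-angle differences. The tightest bound that does not depend on demand is the longest shortest-path connection (LSPC): the largest distance between two buses over all investment plans that connect them. This paper studies LSPC on planar networks whose existing lines form any number of islands. We first show that it is harder than the longest path problem. On planar networks of treewidth $t$ and input length $N$ it is W[1]-hard, and the running time $N^{O(t)}$ is optimal under the Exponential Time Hypothesis. We then give, for every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm that computes valid bounds within a factor $1+\varepsilon$ of LSPC on every planar network. A fixed number of specified islands, together with their tie lines, may be exempt from planarity. The degree of the polynomial grows rapidly with $1/\varepsilon$, so the guarantee is theoretical.
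\end{abstract}

\section{Introduction}\label{sec1}
Transmission expansion planning (TEP) selects the lines to add to a power grid so that demand is met at least cost. Under the direct-current (DC) approximation it is usually written as a mixed-integer linear program (MILP), in which a big-$M$ term switches off Kirchhoff's voltage law on each unbuilt line. Coefficients that are too small remove feasible plans, and coefficients that are too large weaken the relaxation.

If existing lines connect two buses, a shortest path bounds their angle difference. Otherwise the classical prescription is to solve a longest path problem (LPP) \cite{binato}. Jabbari-Marand and Escobedo \cite{source} observed that a smaller bound suffices, because a route that enters the existing grid need only be charged for a shortest path across it. They compute this longest shortest-path connection (LSPC) when radial subnetworks of new buses are attached to a connected grid, and they set meshed subnetworks aside as intractable.

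This paper allows both meshed subnetworks and a fragmented existing grid, whose components we call \emph{islands}. Many islands arise when regional systems are interconnected, when only some lines are switchable, and inside branch-and-bound, where lines fixed as built act as existing lines. We obtain two results.
\begin{enumerate}[label=\roman*.]
\item LSPC is harder than LPP (Theorem~\ref{thm:exact}). Unless $\mathrm{FPT}=\mathrm{W}[1]$, it cannot be computed exactly in polynomial time even on planar networks of logarithmic treewidth, where LPP can. Under the Exponential Time Hypothesis (ETH), the best possible exponent is linear in the treewidth.
\item LSPC nevertheless has a deterministic polynomial-time approximation scheme on planar networks (Theorem~\ref{thm:main}). There is no restriction on the weights, on the number or size of the islands, or on the number of tie lines per island. A fixed number of specified islands may be exempt from planarity. This covers an arbitrary connected grid that is tied in any way to planar meshed subnetworks of new buses.
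\end{enumerate}
The first result shapes the proof of the second. Reducing the problem to pieces of logarithmic width is enough when there are no existing lines, but in general one must also compress the information that passes through each island.

Section~\ref{sec2} gives the model and reviews earlier work. Section~\ref{sec3} examines the effect of islands on exact computation. Section~\ref{sec4} develops the approximation scheme, and Section~\ref{sec5} closes with limitations and open questions.

\section{Modeling framework and background}\label{sec2}
\subsection{Notation overview}
\begin{tabular}{ll}
$\mathcal B,\ \Omega^0,\ \Omega^1$ & Buses, existing lines, candidate lines\\
$G=(\mathcal B,\Omega^0\cup\Omega^1)$ & Expansion network, assumed connected\\
$G^S=(\mathcal B,\Omega^0\cup S)$ & Network built under the \emph{plan} $S\subseteq\Omega^1$\\
$x_{ij},\ \overline P_{ij},\ w_{ij}=x_{ij}\overline P_{ij}$ & Reactance, capacity and weight of a line\\
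$c_{ij},\ c_u,\ \overline g_u,\ d_u$ & Line cost, generation cost, generation limit, demand\\
$y_{ij},\ P_{ij},\ g_u,\ \theta_u$ & Investment, flow, generation and angle variables\\
$n,\ N$ & Number of buses, binary length of the input
\end{tabular}

\medskip\noindent Weights are positive rationals. We scale them to integers and write $\gamma$ for their sum.

\subsection{MILP disjunctive formulation and its tightest bounds}
With $y_{ij}=1$ on $\Omega^0$ and $y_{ij}\in\{0,1\}$ on $\Omega^1$, DC-TEP minimizes $\sum_{\Omega^1}c_{ij}y_{ij}+\sum_u c_ug_u$ subject to
\begin{subequations}
\begin{align}
&\textstyle\sum_{(i,u)}P_{iu}-\sum_{(u,j)}P_{uj}+g_u=d_u,\qquad 0\le g_u\le\overline g_u &&\forall u\in\mathcal B,\label{eq:bal}\\
&|P_{ij}|\le\overline P_{ij}y_{ij}&&\forall (i,j)\in\Omega^0\cup\Omega^1,\label{eq:cap}\\
&|x_{ij}P_{ij}-(\theta_i-\theta_j)|\le\overline\theta_{ij}(1-y_{ij})&&\forall (i,j)\in\Omega^0\cup\Omega^1.\label{eq:bigM}
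\end{align}
\end{subequations}
An \emph{operating point} satisfies \eqref{eq:bal}, \eqref{eq:cap}, and $x_{ij}P_{ij}=\theta_i-\theta_j$ on every line in service.

\begin{definition}
The \emph{LSPC bound} of buses $i$ and $j$ is
\[
L_{ij}:=\max\{\dist_{G^S}(i,j): S\subseteq\Omega^1,\ i\text{ and }j\text{ are connected in }G^S\},
\]
where distances are taken with respect to $w$.
\end{definition}

The following elementary fact shows that $L_{ij}$ is the right target.

\begin{proposition}\label{prop:valid}
At any operating point, the angles on each component of $G^S$ can be shifted by a constant so that $|\theta_i-\theta_j|\le L_{ij}$ for all pairs at once. Hence any coefficients $\overline\theta_{ij}\ge L_{ij}$ are valid in \eqref{eq:bigM}. Conversely, for each pair there are generation and demand data with an operating point at which $i$ and $j$ are connected and $\theta_j-\theta_i=L_{ij}$.
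\end{proposition}
\begin{proof}
Choose unbuilt lines that join the components of $G^S$ in a tree, and shift the components so that these lines have angle difference zero. In the enlarged connected plan, every line has angle difference at most its weight. Summing along a shortest path gives the first claim. For the converse, let $S$ attain $L_{ij}$. Put $\theta_u=\dist_{G^S}(i,u)$ on the component of $i$ and $\theta_u=0$ elsewhere. The resulting flows satisfy \eqref{eq:cap}, and generation and demand can be chosen to balance them.
\end{proof}

\subsection{Review of related approaches}
Binato et al.\ \cite{binato} use shortest and longest paths to set $\overline\theta_{ij}$, and Skolfield et al.\ \cite{skolfield} derive valid inequalities from such bounds. The closest earlier work is \cite{source}, described above. Bounds that use the actual demands can be smaller than $L_{ij}$. The best of these admit no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ \cite{fattahi}, although they can be tightened in practice \cite{pineda}. We do not consider them here.

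When $\Omega^0=\emptyset$, LSPC is LPP. It therefore has no constant-factor approximation on general networks unless $\mathrm P=\mathrm{NP}$ \cite{kmr}, and some structural assumption is needed. LPP can be solved exactly in time $2^{O(\sqrt n)}$ on planar graphs (see \cite{caroppo}) and in time $2^{O(t)}N^{O(1)}$ at treewidth $t$ \cite{bckn}. Bellitto et al.\ \cite{bellitto} show that forbidden transitions make path problems W[1]-hard with respect to treewidth. Theorem~\ref{thm:exact} obtains a similar effect from shortest-path distances alone, inside a planar network.

The approximation scheme draws on several known ideas. Phase~I uses Baker's layering \cite{baker}, and it follows Adler et al.\ \cite{adler} in choosing a solution with the fewest edges off a system of concentric cycles. Gahlawat et al.\ \cite{grz} used that choice to show that a cycle through $k$ terminals need enter only $O(\log k)$ terminal-free concentric cycles. Lemmas~\ref{lem:transfer} and~\ref{lem:cross} are counterparts of their argument for nested cycles that branch and have required edges on both sides. Phase~II adapts the decomposition and potential function of Abraham et al.\ \cite{aggnt}, and it places landmarks on shortest paths as in Thorup \cite{thorup}. Hashing short lists into distance sketches appears in \cite{ehk}, and short landmark lists also follow from planar tree covers \cite{covers}. The dynamic program uses the rank-based method of \cite{bckn}.

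\section{Importance of the islands}\label{sec3}
An \emph{island} is a component of $(\mathcal B,\Omega^0)$; in particular, each new bus is an island. The \emph{island graph} $\Gamma$ is the multigraph obtained from $G$ by contracting every island and deleting loops. Its edges are candidate lines. The bus at which an edge meets an island is its \emph{port} there. We write $\dist_v$ for the distance along existing lines within island $v$.

If $i$ and $j$ lie in one island $v$, then $L_{ij}=\dist_v(i,j)$. From now on they lie in different islands, and we add to $\Gamma$ an auxiliary edge $e^*$ of weight zero with ports $i$ and $j$.

\begin{definition}
A \emph{connection} is a simple cycle $Q$ of $\Gamma$ through $e^*$. Its \emph{transit} at an island $v$ on $Q$ is $r_v(Q):=\dist_v(p,q)$, where $p$ and $q$ are the ports of the two edges of $Q$ at $v$. For $v$ off $Q$, put $r_v(Q):=0$. The \emph{value} of $Q$ is $\val(Q):=\sum_{e\in Q}w_e+\sum_v r_v(Q)$.
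\end{definition}

\begin{lemma}\label{lem:conn}
$L_{ij}$ is the maximum value of a connection.
\end{lemma}
\begin{proof}
Removing lines does not decrease distances, so an inclusion-minimal connecting plan attains $L_{ij}$. These plans are exactly the sets $S=E(Q)\setminus\{e^*\}$ for connections $Q$. Each line of such a plan is a bridge of $G^S$ that separates $i$ from $j$. Hence $\dist_{G^S}(i,j)=\val(Q)$.
\end{proof}

\begin{example}
Let the existing grid be a wheel, and tie two new buses $i$ and $j$ to adjacent buses of its rim. With unit weights, $L_{ij}=3$, whereas the longest $i$--$j$ path has weight $n-1$. Thus even an exact LPP solution can overestimate $L_{ij}$ by a factor of order $n$ on a planar network.
\end{example}

A transit depends jointly on two ports. On a cyclic island, for instance, it is largest only when the ports are antipodal. A connection can therefore carry about $\log n$ bits through each island, with the following consequence.

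\begin{theorem}\label{thm:exact}
If $\Gamma$ has treewidth $t$, then $L_{ij}$ can be computed in time $N^{O(t)}$. The same holds if $G$ has treewidth $t$. On planar networks $G$ with polynomially bounded weights, computing $L_{ij}$ is NP-hard, and it is W[1]-hard with respect to the treewidth $t$ of $G$. On these networks it has no $f(t)N^{o(t)}$ algorithm under ETH, and no polynomial algorithm for $t=O(\log n)$ unless $\mathrm{FPT}=\mathrm W[1]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{The approximation scheme}\label{sec4}
\begin{theorem}\label{thm:main}
Suppose that a set $A$ of $k$ islands is given such that $\Gamma-e^*-A$ is planar and every island outside $A$ is planar. For every $\varepsilon\in(0,1]$, a deterministic algorithm computes a number $\overline\theta_{ij}$ with
\[
L_{ij}\le\overline\theta_{ij}\le(1+\varepsilon)L_{ij}
\]
in time $N^{O(k)+2^{O(1/\varepsilon)}}$. It also returns a plan in which $i$ and $j$ are at distance $\overline\theta_{ij}/(1+\varepsilon)$.
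\end{theorem}

If $G$ is planar, the hypothesis holds with $A=\emptyset$ for every division of the lines into existing and candidate lines. If deleting $k$ given buses makes $G$ planar, it holds with $A$ the set of their islands.

Add the islands of $i$ and $j$ to $A$, and put $a:=|A|\le k+2$. Let $H$ be the simple graph underlying $\Gamma-A$, with a fixed plane embedding. Set
\[
\eta:=1/\lceil200/\varepsilon\rceil,\qquad \mu:=1.02,\qquad K:=\lceil\log_\mu 2n\rceil,\qquad \Delta:=9K/\eta .
\]
Phase~I finds a tree decomposition in which a nearly optimal connection meets each bag in $O(\Delta+a)$ vertices. Recording a port at each of them would take $n^{\Theta(\log n)}$ states. Phase~II reduces this to a polynomial number.

\subsection{Phase I: Rerouting between islands}
\begin{definition}
A \emph{layout} consists of:
\begin{itemize}
\item a partition of $V(H)$ into \emph{groups} of at most $2\Delta$ vertices;
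\item a graph $\Gamma'$ obtained by subdividing some edges of $\Gamma$ once;
\item a tree decomposition of $\Gamma'$ in which each bag is the union of $A$, at most nine groups, and a set of subdivision vertices.
\end{itemize}
A connection is \emph{$\kappa$-sparse} if it uses at most $\kappa$ subdivision vertices of each bag.
\end{definition}

\begin{proposition}\label{prop:layout}
In time polynomial in $N$ and $1/\eta$, one can compute $\Delta$ layouts, one of which has a $\kappa$-sparse connection of value at least $(1-\eta)L_{ij}$. Here $\kappa$ is an absolute constant times $a$.
\end{proposition}

Let $H_1=H$. The vertices on the outer face of $H_\ell$ have \emph{level} $\ell$, and deleting them gives $H_{\ell+1}$. The cycles in the boundary of the outer face of $H_\ell$ are the \emph{rings} of level $\ell$. We use three standard facts about this layering.
\begin{enumerate}[label=(F\arabic*)]
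\item Every block of that boundary is a vertex, an edge or a ring. The rings of level $\ell$ have disjoint interiors, and the vertices strictly inside them are exactly those of level greater than $\ell$. So each ring of level $\ell>1$ lies strictly inside a unique ring of level $\ell-1$, its \emph{parent}.
\item A path that joins two distinct vertices of a ring $R$ of level $\ell>1$, and otherwise lies outside $R$, meets the parent of $R$. If it did not, it would lie in $H_\ell$ and separate an arc of $R$ from the outer face.
\item Levels on a common face differ by at most one, and each vertex of level $\ell>1$ shares a bounded face with a vertex of level $\ell-1$. Join a vertex of least level in each bounded face to the other vertices of that face, and join a new vertex $o$ of level $0$ to all vertices of level $1$. This gives a planar graph $H^+$ in which every vertex of $H$ has a neighbor one level lower.
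\end{enumerate}

Root each component of each outer-face boundary at a vertex. The \emph{anchor} of a ring $R$ is its vertex nearest the root. The \emph{rail} of $R$ is the path obtained by deleting the anchor. The \emph{cluster} $X_R$ consists of the vertices on or inside $R$ other than the anchor. By (F1), all rails are pairwise disjoint, and so are the clusters of any one level. We regard rails as paths in $\Gamma$ by fixing one edge in each parallel class.

\begin{definition}
Let $F$ be a set of edges. A connection $Q\supseteq F$ is \emph{taut} for $F$ if it has the fewest non-rail edges among all connections containing $F$.
\end{definition}

\begin{lemma}\label{lem:transfer}
Let $Q$ be taut for $F$. Let $U\subseteq V(H)$ be such that no edge of $F$ has both ends in $U$, and select $h$ rails contained in $U$. Call the components of $Q[U]$ that meet a selected rail \emph{strands}, and let $m$ be their number. A \emph{transfer} is a subpath of a strand whose ends lie on different selected rails and whose inner vertices lie on none. There are at most $24m+2h$ transfers.
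\end{lemma}
\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

We next choose where rerouting is allowed. Let $\size(R)$ be the number of faces of $H$ inside $R$, so that $1\le\size(R)\le2n$. Fix an integer $\tau>K$. For $1\le r\le K$, a ring of level $\tau+r$ is \emph{small} if its size is less than $\mu^{-r}$ times the size of its ancestor of level $\tau-r$. We say that $\tau$ \emph{exposes} a vertex of $H$ if the level of that vertex is within $K$ of $\tau$, or if the vertex lies strictly inside a small ring.

\begin{lemma}\label{lem:expose}
Each vertex is exposed by at most $9K$ integers $\tau$.
\end{lemma}
\begin{proof}
The first condition accounts for at most $2K+1$ integers. Let $\varphi(\ell)$ be the base-$\mu$ logarithm of the size of the ring of level $\ell$ that strictly encloses the vertex. This function is nonincreasing, with values in $[0,K]$. Each $\tau$ that meets the second condition is the center of an interval $[\tau-r,\tau+r]$, $r\ge1$, over which $\varphi$ drops by more than $r$. Take a minimal subfamily of these intervals with the same union. No point lies in three of its members, so their radii sum to at most $2K$. The union thus contains at most $\sum(2r+1)\le6K$ integers.
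\end{proof}

For a \emph{shift} $s\in\{1,\dots,\Delta\}$, the \emph{cut levels} are $K+s,\ K+s+\Delta,\ K+s+2\Delta,\dots$. A vertex is \emph{exposed} if some cut level exposes it. Vertices of $A$ are never exposed.

\begin{lemma}\label{lem:cross}
Fix a shift, and let $Q$ be taut for a set $F$ in which every edge has an unexposed end. For every ring $R$ at a cut level, only $O(a)$ edges of $Q$ have exactly one end in $X_R$.
\end{lemma}
\begin{proof}
Let $\tau$ be the level of $R$. For $0\le r\le K$, call a ring of level $\tau+r$ \emph{retained} if neither it nor any ancestor is small with respect to $\tau$. Let $Y_r$ be the ancestor of $R$ of level $\tau-r$, with $Y_0=R$. Define:
\begin{itemize}
\item $\mathcal R_r$, consisting of $Y_r$ and the retained rings of level $\tau+r$ on or inside $Y_r$;
\item $\Lambda_r$, the set of vertices on the rings of $\mathcal R_r$;
\item $U_r$, the set of vertices on or inside $Y_r$ that are not strictly inside a retained ring of level $\tau+r$.
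\end{itemize}
The retained rings in $\mathcal R_r$ have disjoint interiors and size at least $\mu^{-r}\size(Y_r)$. Hence $|\mathcal R_r|\le1+\mu^r$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\Lambda_r\subseteq U_r\subseteq U_{r+1}\setminus\Lambda_{r+1}$ for $r<K$, because the parent of a retained ring of level $\tau+r+1$ is retained.
\item An edge of $H$ with exactly one end in $U_r$ has that end in $\Lambda_r$, by planarity.
\item Every vertex of $U_r$ is exposed. Either its level lies in $[\tau-r,\tau+r]$, or it is strictly inside a ring of level $\tau+r$ that is not retained.
\end{enumerate}
An \emph{$r$-passage} is a subpath of $Q-A$ between $\Lambda_r$ and $\Lambda_{r+1}$ with no inner vertex in $\Lambda_0\cup\dots\cup\Lambda_K$. Let $p_r$ be the number of $r$-passages, and put $\Pi_r:=p_0+\dots+p_{r-1}$. Passages are edge-disjoint, so $\Pi_K\le n$.

Fix $1\le r<K$. We apply Lemma~\ref{lem:transfer} to $U=U_{r+1}\setminus\Lambda_{r+1}$ and the rails of $\mathcal R_0\cup\dots\cup\mathcal R_r$, as (a) and (c) permit. There are $h_r\le2(r+1)\mu^r$ such rails.

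To count strands, orient $Q$. At most $a$ strands are followed by a vertex of $A$. By (b), each other strand is followed by a vertex $z\in\Lambda_{r+1}$, and its last vertex in $U_r$ lies in $\Lambda_r$. The subpath from that vertex to $z$ is an $r$-passage. So there are at most $p_r+a$ strands.

By (a) and (b), every passage counted in $\Pi_r$ lies in $U$. It is a transfer unless one of its ends is the anchor of one of the $h_r$ rings, and this affects at most $2h_r$ passages. Therefore $\Pi_r\le24(p_r+a)+4h_r$. Substituting $p_r=\Pi_{r+1}-\Pi_r$ gives
\[
\Pi_r\le\tfrac{24}{25}\,\Pi_{r+1}+a+h_r .
\]
Since $\frac{24}{25}\mu<1$ and $\mu^K\ge2n$, iteration yields
\[
p_0=\Pi_1\le\left(\tfrac{24}{25}\right)^{K-1}n+25a+\sum_{r\ge1}\left(\tfrac{24}{25}\right)^{r-1}2(r+1)\mu^r=O(a).
\]

Finally, let the vertices on or inside $R$ induce $c$ components of $Q$. If $c\ge2$, each of the $c$ subpaths between consecutive components either visits $A$ or, by (F2), meets $Y_1$ and so contains a $0$-passage. Thus $c\le a+p_0$ in all cases. Removing the anchor creates at most one more component, so at most $2(a+p_0+1)$ edges of $Q$ leave $X_R$.
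\end{proof}

To form the groups we use a theorem of Dujmovi\'c et al.\ \cite{product}, whose proof is a polynomial-time construction. \emph{Given a rooted spanning tree of a connected planar graph, the vertices can be partitioned into vertical paths so that contracting these paths leaves a graph with a tree decomposition of width at most $8$.} A path is \emph{vertical} if it is contained in a root-to-leaf path of the tree.

\begin{proof}[Proof of Proposition~\ref{prop:layout}]
Let $Q^*$ be an optimal connection. Charge each transit to its island and each edge weight to one end of the edge. By Lemma~\ref{lem:expose}, each vertex is exposed for at most a fraction $\eta$ of the shifts. For some shift, then, the unexposed vertices carry a charge of at least $(1-\eta)L_{ij}$. Let $F$ consist of the edges of $Q^*$ with an unexposed end, and let $Q$ be taut for $F$. It keeps both edges at every unexposed vertex of $Q^*$, so $\val(Q)\ge(1-\eta)L_{ij}$.

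We now construct a layout for each shift, without reference to $Q$. The clusters at cut levels, together with the top cluster $V(H)$, form a tree under inclusion. For each such cluster $X$, let $H_X$ be obtained from $H[X]$ by identifying every child cluster to a single vertex. Call the other vertices of $H_X$ \emph{ordinary}. Each vertex of $H$ is ordinary for exactly one $X$.

Let $\tau$ be the level of $X$, with $\tau=1$ for the top cluster, and let $\tau'$ be the next cut level. In $H^+$, contract all levels below $\tau$ into $o$, delete all levels above $\tau'$, and contract each rail of level $\tau'$. The resulting planar graph contains $H_X$. Indeed, an edge that leaves a child cluster from strictly inside its ring must end at the anchor, which is adjacent to the rail.

In this planar graph, join each vertex other than $o$ to one neighbor a level lower. This gives a spanning tree rooted at $o$ in which the contracted rails are leaves. Apply the theorem above and restrict the result to $H_X$. The ordinary vertices of each vertical path form a group, of size at most $2\Delta$. We obtain a tree decomposition of $H_X$ in which each bag consists of at most nine groups and at most nine child clusters.

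Subdivide each edge of $\Gamma-A$ that leaves one of these clusters, and let $Z_X$ be the set of subdivision vertices on the edges leaving $X$. In every bag for $H_X$, replace each child cluster $X'$ by $Z_{X'}$, and add $Z_X\cup A$. Attach the decomposition for $X'$ to a bag that contained $X'$.

An edge leaving $X_R$ has an end on $R$. Since $\Delta\ge2$, its end in $X_R$ is ordinary there, and both of its ends lie in the parent cluster. It follows that both halves of the edge are covered by bags, and that the bags containing its subdivision vertex are connected. We therefore have a layout. The subdivision vertices of each bag come from at most ten sets $Z_X$. By Lemma~\ref{lem:cross}, $Q$ is $O(a)$-sparse in the layout of its shift.
\end{proof}

\subsection{Phase II: Compressing the ports of an island}
We now replace ports by labels from an alphabet whose size does not depend on $n$. Given a labeling of the buses of island $v$, define
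\[
\est(p,q):=\min\{\dist_v(p',q'): p'\text{ has the label of }p,\ q'\text{ has the label of }q\}.
\]
This estimate depends only on the two labels, and $0\le\est(p,q)\le\dist_v(p,q)$. The one-sided error matters, since a maximizing algorithm would exploit any overestimate.

Fix a planar island with metric $\dist$ and a \emph{scale} $\lambda>0$, and put $\delta:=\eta\lambda$. A \emph{landmark system} assigns a set of buses $M(p)$ to each bus $p$, subject to two conditions:
\begin{itemize}
\item $\dist(p,c)\le2\lambda$ for all $c\in M(p)$;
\item whenever $\dist(p,q)\le\lambda$, some $c\in M(p)\cap M(q)$ satisfies $\dist(p,c)+\dist(c,q)\le\dist(p,q)+14\delta$.
\end{itemize}

\begin{lemma}\label{lem:landmark}
Let $B:=201\,(4/\eta+1)\,4^{1/\eta}$. Given bus weights $\pi_p\ge0$, one can compute in polynomial time a landmark system with $\sum_p\pi_p|M(p)|\le B\sum_p\pi_p$.
\end{lemma}
\begin{proof}
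\emph{Construction.} We divide the island into connected \emph{cells}, one per step. We maintain that the cells adjacent to any component $C$ of the unassigned buses are pairwise adjacent. The island has no $K_5$ minor, so at most three cells are adjacent to $C$.

A step selects a component $C$ and a bus $u\in C$. For each adjacent cell it takes a shortest path in $C$ from $u$ to a neighbor of that cell. Let $T$ be the union of these paths, or the trivial path $u$ if there are none. The new cell is $\{z\in C:\dist_C(z,T)\le\rho\delta\}$, for a radius $\rho\in\{0,\dots,6\}$ chosen below. This cell is connected and adjacent to every cell that was adjacent to $C$, so the invariant persists.

On each of the at most three paths, select buses that are pairwise more than $\delta$ apart along the path, such that every bus of the path is within $\delta$ of one of them. For each $p\in C$, add to $M(p)$ the selected buses within $C$-distance $2\lambda$ of $p$. The paths are shortest in $C$, so this adds at most $3(4/\eta+1)$ buses. It adds none unless $\dist_C(p,T)\le2\lambda$.

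Suppose that $\dist(p,q)\le\lambda$. Fix a shortest $p$--$q$ path, and consider the first step whose cell meets it. The path then lies in $C$, and one of its buses is within $C$-distance $7\delta$ of a selected bus $c$. Since $7\delta\le\lambda$, this $c$ is a common landmark of the required kind.

\emph{Choice of radii.} For a step with $p\in C$, put $b_p:=\lceil\dist_C(p,T)/\delta\rceil$, and call $b_p-\rho$ the \emph{margin} of the step for $p$. The bus $p$ joins the cell exactly when the margin is at most $0$. The step is a \emph{record} for $p$ for as long as all later steps on the component of $p$ have strictly larger margins.

While $p$ is unassigned, the cell of each of its records is adjacent to its component. To see this, consider a record of margin $D\ge1$. Follow a shortest path in $C$ from $p$ toward $T$, and stop just before it enters the cell. This subpath has length less than $D\delta$. A later step of margin at least $D+1$ removes only buses at distance more than $D\delta$ from $p$ within the current component, so the subpath survives. Consequently an unassigned bus has at most three records.

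Let $\Phi_p$ be the sum of $2^{-D}$ over the current records of $p$, where $D$ is the margin. It starts at $0$ and never exceeds $3+2^6=67$. Suppose that $\rho$ were random, with $\Pr[\rho\ge l]=2^{-l}$ for $l=0,\dots,6$. Then $\mathbb E[2^\rho]=4$, so the new record contributes $4\cdot2^{-b_p}$ in expectation. An old record of margin $D$ is lost only if $\rho\ge b_p-D$, so it costs at most $2^{-D}2^{-(b_p-D)}=2^{-b_p}$ in expectation. Thus $\Phi_p$ increases by at least $2^{-b_p}$ in expectation.

We choose the radius that maximizes $\sum_p\pi_p\Phi_p$. This sum then increases by at least $\sum_{p\in C}\pi_p2^{-b_p}$ in each step, and it never exceeds $67\sum_p\pi_p$. A step that adds landmarks to $p$ has $b_p\le2/\eta$. So the $\pi$-weighted average number of such steps is at most $67\cdot4^{1/\eta}$, which gives the bound.
\end{proof}

\begin{proposition}\label{prop:label}
There are an alphabet $\Sigma$ with $\log|\Sigma|=2^{O(1/\eta)}$ and an index set $I$ of size polynomial in $n$ and $1/\eta$, both depending only on $n$ and $\eta$, with the following property. For each planar island and scale $\lambda$, one can compute labelings with values in $\Sigma$, one for each $\iota\in I$, such that
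\[
\frac1{|I|}\sum_{\iota\in I}\est_\iota(p,q)\ \ge\ \dist(p,q)-23\eta\lambda\qquad\text{whenever }\dist(p,q)\le\lambda .
\]
The computation takes $2^{O(1/\eta)}$ times polynomial time.
\end{proposition}
\begin{proof}
Call a bus \emph{overloaded} in a landmark system if $|M(p)|>B/\eta$. Start from $\pi\equiv1$ and apply Lemma~\ref{lem:landmark} for $J:=\lceil\eta^{-1}\log_2n\rceil$ rounds, doubling the weights of the overloaded buses after each round. The total weight grows by a factor of at most $1+\eta$ per round. Hence each bus is overloaded in at most $\log_2n+J\log_2(1+\eta)\le3\eta J$ rounds.

Put $\beta:=B^2/\eta^3$. Take a universal family of $O(n^2)$ maps $\psi:\mathcal B\to\{1,\dots,\beta\}$, so that any two distinct buses collide under at most a fraction $1/\beta$ of the maps \cite{hash}. An index $\iota$ consists of a round and a map $\psi$. Overloaded buses receive a special label. Every other bus $p$ receives the label
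\[
\bigl\{\bigl(\psi(c),\lceil\dist(p,c)/\delta\rceil\bigr):c\in M(p)\bigr\}.
\]
This is a subset of a fixed set of size $\beta(2/\eta+1)$, which gives the bound on $|\Sigma|$.

Fix $p$ and $q$ with $\dist(p,q)\le\lambda$. For all but a fraction $7\eta$ of the indices, neither bus is overloaded and no distinct $c_1\in M(p)$ and $c_2\in M(q)$ collide. Take such an index, and let $p'$ and $q'$ have the labels of $p$ and $q$. We claim that $\dist(p',q')\ge\dist(p,q)-16\delta$.

This is clear if $\dist(p',q')>\lambda$. Otherwise, let $c$ be the common landmark of $p'$ and $q'$ given by the definition. As the labels agree, there are $c_1\in M(p)$ and $c_2\in M(q)$ with $\psi(c_1)=\psi(c)=\psi(c_2)$ and
\[
\dist(p,c_1)\le\dist(p',c)+\delta,\qquad \dist(q,c_2)\le\dist(q',c)+\delta .
\]
There is no collision, so $c_1=c_2$, and the triangle inequality proves the claim.

Each remaining index loses at most $\lambda$. The average loss is therefore at most $16\eta\lambda+7\eta\lambda$.
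\end{proof}

The labels of an island are useful only at a scale close to its transit, which is unknown. Guessing a scale separately for each of the $\Theta(\log n)$ islands in a bag would again be superpolynomial. The groups let us guess the scales jointly.

\begin{definition}
A \emph{scale assignment} gives each $v\in V(H)$ a power of two $\lambda_v\in[1/n,2\gamma]$. It is \emph{admissible} if every group $g$ satisfies
\[
\sum_{v\in g}\log_2\Bigl(\lambda_v\big/\min_{u\in g}\lambda_u\Bigr)\le4|g| .
\]
\end{definition}

A group has at most $N^{O(1)}2^{5|g|}$ admissible scale vectors. Indeed, a vector is determined by its minimum and by $|g|$ nonnegative integers with sum at most $4|g|$.

For an index $\iota$ and an assignment $\lambda=(\lambda_v)$, define the \emph{estimated value} $\val_\iota(Q,\lambda)$ by replacing each transit outside $A$ with its estimate under the labeling of index $\iota$ and scale $\lambda_v$. It never exceeds $\val(Q)$.

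\begin{lemma}\label{lem:scale}
For every layout and connection $Q$, there are an admissible $\lambda$ and an index $\iota\in I$ with $\val_\iota(Q,\lambda)\ge(1-92\eta)\val(Q)$.
\end{lemma}
\begin{proof}
Let $\bar r_g$ be the mean of $r_v(Q)$ over a group $g$. If $\bar r_g=0$, use scale $1$ throughout $g$; all estimates there are exact. Otherwise $\bar r_g\ge1/n$, and we let $\lambda_v$ be the least power of two that is at least $\max\{r_v(Q),\bar r_g\}$. Then
\[
\sum_{v\in g}\lambda_v\le4|g|\,\bar r_g=4\sum_{v\in g}r_v(Q).
\]
Every scale in $g$ is at least $\bar r_g$, and $\log_2z\le z$, so the assignment is admissible. Proposition~\ref{prop:label} applies at each island because $r_v(Q)\le\lambda_v$. Averaged over $\iota$, the total loss is thus at most $23\eta\cdot4\val(Q)$. This uses only linearity of the average, so one index serves all islands.
\end{proof}

\subsection{Combining the phases}
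We use the following result of Bodlaender et al.\ \cite{bckn}. \emph{Given a weighted family of partitions of a nonempty set $U$, one can compute a subfamily of size at most $2^{|U|-1}$, in time polynomial in the input and in $2^{|U|}$, with this property: for every partition of $U$, the best weight among the members whose join with it has a single block is unchanged.}

\begin{proposition}\label{prop:dp}
For a layout and an index $\iota$, one can find a connection whose value is at least $\val_\iota(Q,\lambda)$ for every $\kappa$-sparse connection $Q$ and every admissible $\lambda$, provided such a $Q$ exists. The running time is $N^{O(a+\kappa)}(2|\Sigma|)^{O(\Delta)}$.
\end{proposition}
\begin{proof}
Give the weight of each subdivided edge to one of its halves. Root the decomposition at a new bag $A$. By copying bags, make the tree binary and assign each edge other than $e^*$ to its own leaf, whose bag contains both ends.

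A \emph{partial solution} at a node has two parts. The first is an admissible scale vector for each group occurring in the subtree. The second is a set of edges assigned to the subtree. These edges must form vertex-disjoint paths with all ends in the bag, and they may touch at most $\kappa$ subdivision vertices of the bag. The \emph{score} is the weight of these edges plus the transits at islands of degree two, exact on $A$ and estimated elsewhere.

The \emph{signature} records the scales and degrees in the bag. For each island of degree one, it also records the port if the island is in $A$, and the label of the port otherwise. A bag has at most nine groups, so there are $N^{O(a+\kappa)}(2|\Sigma|)^{O(\Delta)}$ signatures.

Let $U$ be the set of vertices of degree one, so that $|U|\le a+18\Delta+\kappa$. The paths of a partial solution pair up $U$. So do the remaining paths of any connection that extends it. Now replace the partial solution by another with the same signature. The result is a connection if the join of the two pairings has a single block. In that case the estimated value changes by exactly the change in score, and the signatures at all nodes outside the subtree are unchanged.

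Process the nodes from the leaves upward. Form all partial solutions from those kept at the children, requiring equal scales on shared groups and trying all admissible scales on new groups. For each signature, keep only the subfamily given by the cited result. If $U=\emptyset$, there are no edges, and one solution is kept.

Take a sparse connection and admissible scales of greatest estimated value. At each node in turn, its part in the subtree can be replaced by a kept solution without loss. At the root we obtain a kept solution that forms a connection with $e^*$ and has at least that estimated value. We return the best such connection, whose true value is no smaller. The work is polynomial in the number of signatures and in $2^{a+18\Delta+\kappa}$.
\end{proof}

\begin{algorithm}[h]
\caption{Approximation scheme for the LSPC bound}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $G$, $\Omega^0$, $[i,j]$, $A$, $\varepsilon$
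\State $V\gets0$
\State Label the islands outside $A$ for all scales and indices \Comment{Proposition~\ref{prop:label}}
\ForAll{shifts $s\in\{1,\dots,\Delta\}$}
 \State Construct the layout of $s$ \Comment{Proposition~\ref{prop:layout}}
 \ForAll{$\iota\in I$}
  \State If the dynamic program returns $Q$, set $V\gets\max\{V,\val(Q)\}$ \Comment{Proposition~\ref{prop:dp}}
 \EndFor
\EndFor
\State \Return $\overline\theta_{ij}=(1+\varepsilon)V$ and the plan of the best connection
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg}. Lemma~\ref{lem:conn} gives $V\le L_{ij}$, and its proof shows that the returned plan has distance $V$. By Proposition~\ref{prop:layout}, Lemma~\ref{lem:scale} and Proposition~\ref{prop:dp},
\[
V\ge(1-92\eta)(1-\eta)L_{ij}\ge(1-\varepsilon/2)L_{ij}\ge L_{ij}/(1+\varepsilon).
\]
Finally, $a+\kappa=O(k+1)$, $\Delta=O(\varepsilon^{-1}\log n)$ and $\log|\Sigma|=2^{O(1/\varepsilon)}$, and there are polynomially many scales, shifts and indices. This gives the stated running time.
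\end{proof}

By Proposition~\ref{prop:valid}, the bounds computed for different bus pairs can all be used in one formulation.

\section{Conclusion}\label{sec5}
On planar networks, valid big-$M$ coefficients within any fixed factor $1+\varepsilon$ of the LSPC bound can be computed in polynomial time, however meshed the new subnetworks and however fragmented the existing grid. Some loss of accuracy is unavoidable. Theorem~\ref{thm:exact} rules out both an exact polynomial algorithm and a fully polynomial scheme unless $\mathrm P=\mathrm{NP}$.

The exponent of the scheme is far too large for direct use, and we make no claim about solver performance. It remains open whether the exponent can be made independent of $\varepsilon$, and whether planarity of the island graph alone suffices when many islands are nonplanar.

\section*{Data availability}
No data were generated or analyzed in this work.

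\appendix
\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
Orient $Q$. The strands are paths because $Q$ meets $A$.

A \emph{contact} is a component of the intersection of a strand and a selected rail, taken as graphs. It is a subpath of both, possibly a single vertex. A \emph{link} is the subpath of a selected rail between two consecutive contacts on that rail. Since the selected rails lie in $U$, no inner vertex or edge of a link belongs to $Q$. Viewed as vertices and edges, the contacts and links form at most $h$ disjoint paths. In particular, each contact has at most two links, and no two links have the same pair of contacts.

The part of a strand between two distinct contacts contains a non-rail edge. Otherwise it would lie in one rail, since rails are disjoint, and the contacts would coincide.

Contract every contact to a vertex. Suppose that we obtain a single cycle from $Q$ by adding links and deleting one or more strand segments between distinct contacts. Expanding the contacts gives a connection that contains $F$ and has fewer non-rail edges. This contradicts tautness, so no such exchange exists. We use this three times.

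\smallskip\noindent\textbf{Step 1: One strand.} No link joins two contacts of the same strand, since it could replace the segment between them.

\smallskip\noindent\textbf{Step 2: Two strands.} Let $u_1<u_2$ be contacts on one strand and $v_1<v_2$ contacts on another, in the order given by $Q$. The links $u_1v_1$ and $u_2v_2$ cannot both exist. If they did, adding them and deleting the segments $(u_1,u_2)$ and $(v_1,v_2)$ would give a single cycle.

The links between two given strands can therefore be listed as $f_1,\dots,f_l$, moving weakly forward on one strand and weakly backward on the other. Links that share a contact are consecutive in this list. Call $f_3,\dots,f_{l-2}$ \emph{inner}. The graph on the strands in which linked strands are adjacent is a minor of $H$, so it has at most $3m$ edges. Hence at most $12m$ links are not inner.

\smallskip\noindent\textbf{Step 3: Three strands.} Let $S_1,S_2,S_3$ be distinct strands in this cyclic order. We claim that, along $S_2$, every inner link to $S_1$ strictly precedes every inner link to $S_3$.

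Suppose instead that an inner link to $S_3$ is at $v_2$ and an inner link to $S_1$ is at $v_3\ge v_2$. Take also the link to $S_3$ two places earlier along $S_2$, and the link to $S_1$ two places later. By Step~2, the four links have the form
\[
v_1z_2,\qquad v_2z_1,\qquad v_3u_2,\qquad v_4u_1,
\]
with $u_1<u_2$ on $S_1$, $v_1<v_2\le v_3<v_4$ on $S_2$, and $z_1<z_2$ on $S_3$. Delete the segments $(u_1,u_2)$, $(v_1,v_2)$, $(v_3,v_4)$ and $(z_1,z_2)$. The four links join the remaining paths into a single cycle, in the order
\[
Q[u_2,v_1],\quad Q[z_2,u_1],\quad Q[v_4,z_1],\quad Q[v_2,v_3].
\]
This contradiction proves the claim. Thus, on any strand, the inner links to different strands span disjoint intervals.

\smallskip\noindent\textbf{Step 4: Counting.} Delete the links that are not inner. The contacts fall into at most $h+12m$ components, which we call \emph{chains}. By Steps~2 and~3, a chain with more than one contact consists of consecutive inner links of one pair of strands, and two such chains do not interleave on a strand.

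List the contacts along each strand, and divide each list into maximal runs belonging to one chain. If the singleton chains are omitted, every other chain gives exactly two runs. Reinserting a singleton adds at most two runs. So there are at most $2(h+12m)$ runs in total. A transfer joins consecutive contacts on different rails, and hence marks the end of a run. There are therefore at most $24m+2h$ transfers. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:hard}
\textbf{Algorithm.} The graph $\Gamma-e^*$ is a minor of $G$, so it suffices to treat the case in which $\Gamma$ has treewidth $t$. Compute a tree decomposition of that width in time $N^{O(t)}$ \cite{acp}, and add the ends of $e^*$ to all bags. Run the dynamic program of Proposition~\ref{prop:dp} with no scales or subdivisions, recording exact ports at all islands. There are $n^{O(t)}$ signatures, and the result is exact.

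\smallskip\noindent\textbf{Construction.} We reduce from deciding whether a graph on $\nu$ vertices has a clique of size $k$, where $2\le k\le\nu$. The row-and-column scheme follows grid tiling reductions \cite{marx}. The \emph{states} are the $q=\nu^2$ ordered pairs of vertices, numbered $1,\dots,q$.

A \emph{loop} is an island that is a cycle $a_1\cdots a_qb_1\cdots b_q$ with all weights $W$. The integer $W$ is one more than the total weight of all lines outside loops. A transit of a loop equals $qW$ between $a_s$ and $b_s$, and is at most $(q-1)W$ otherwise.

Arrange loops in $k$ rows and $m$ columns, with the $a$-buses on the left and the $b$-buses on the right. Reflect every second column from top to bottom, so that $b_s$ faces $a_s$ of the next loop in its row. Join these two buses by a candidate line of weight $4$ for every $s$. Each gap between consecutive columns then receives one of the following modifications.
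\begin{enumerate}[label=\roman*.]
\item \emph{Forbid.} In one row, delete the line $(b_s,a_s)$.
\item \emph{Move.} In one row, add a candidate line $(b_s,a_{s+1})$ of weight $4$.
\item \emph{Swap.} In one row, replace lines $s$ and $s+1$ by an island that is a $4$-cycle with unit weights. Join its buses, in cyclic order, to $b_s,b_{s+1},a_{s+1},a_s$ by unit candidate lines. Crossing this island gives weight $4$ if the state changes and $3$ otherwise.
\item \emph{Exclude.} Replace the bottom line of one row and the top line of the next row by two-line paths through one common new bus. These four candidate lines have weight $2$.
\end{enumerate}
By applying swaps and later undoing them, we can forbid any state, allow a move between any two states, or exclude any pair of states in adjacent rows. Each such operation takes $O(q)$ gaps.

For $c=1,\dots,k$ in turn, perform the following round.
\begin{enumerate}
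\item In every row, allow all moves $(u,v)\to(u,v')$.
\item In row $c$, forbid all states other than those of the form $(u,u)$. In the other rows, forbid all states $(u,v)$ for which $uv$ is not an edge.
\item In adjacent rows, exclude all pairs of states with different second coordinates.
\end{enumerate}
This determines $m$, which is polynomial in $\nu$. Finally, add new buses $z_0=i,z_1,\dots,z_k=j$, alternately to the left and right of the array. Join $z_{r-1}$ and $z_r$ by unit candidate lines to all outward-facing buses at their respective ends of row $r$.

The network is planar, and its weights are polynomially bounded. It also has treewidth $O(k)$. To see this, process the gaps in order. While processing a gap, keep in every bag all buses $z_r$, the buses $a_1,a_q,b_1,b_q$ of the $2k$ adjacent loops, and the at most four extra buses of the gap. What remains of the gap is a disjoint union of subgraphs of ladders with at most one diagonal, and has bounded pathwidth. The outward halves of the first and last loops are paths and are handled in the same way.

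\smallskip\noindent\textbf{Correctness.} We claim that a $k$-clique exists if and only if
\begin{equation}\label{eq:threshold}
L_{ij}\ge kmqW+4k(m-1)+2k .
\end{equation}
By the choice of $W$, a connection that reaches this value crosses every loop between antipodal buses $a_s$ and $b_s$. It thus gives each loop a state, and it uses exactly one line on each side of each loop.

In each gap, the connection joins loops of the same row. This needs checking only at an exclusion. There the common bus serves at most two of the four loops. One row therefore uses a direct line, and the other two loops must be joined to each other.

The ends of the rows contribute $2k$, and each of the $k(m-1)$ crossings of a gap contributes at most $4$. So \eqref{eq:threshold} forces every swap to be obeyed. The first coordinate of the state in row $r$ is then a constant $u_r$ between operations. After round $c$, all rows have second coordinate $u_c$, and hence $u_r$ is adjacent to $u_c$ for all $r\ne c$. Thus $u_1,\dots,u_k$ is a clique.

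Conversely, given a clique $u_1,\dots,u_k$, use state $(u_r,u_c)$ in row $r$ during round $c$. Traversing the rows in alternating directions gives a connection that attains the value in \eqref{eq:threshold}.

The clique problem is NP-hard and W[1]-hard, and it has no $f(k)\nu^{o(k)}$ algorithm under ETH \cite{chkx}. The corresponding claims for $L_{ij}$ follow. Finally, attaching a pendant path of $2^k$ buses leaves $L_{ij}$ unchanged and makes the treewidth $O(\log n)$. A polynomial algorithm for these instances would find $k$-cliques in time $2^{O(k)}\nu^{O(1)}$, giving $\mathrm{FPT}=\mathrm W[1]$. \qed

\end{document}
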